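# Optimal accuracy of robust PageRank from a partially read matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how accurately the robust PageRank function $\|Ax-x\|_p+\varepsilon\|x\|_p$, $2\le p\le\infty$, can be minimized on the simplex after reading $nN$ entries of an $N\times N$ column-stochastic matrix $A$. Put $s=1-1/p$, and let $n\ge3$ and $N\ge C(1+\varepsilon)^{1/s}n$ for an absolute constant $C$. Up to absolute constant factors, the least worst-case error is $\min\{1,(1+\varepsilon)n^{-s}\}$ for deterministic algorithms and $\min\{1+\varepsilon,p,\ln n\}\,n^{-s}$ for randomized ones. The upper bounds hold for every $N$, and the algorithms read only whole rows and columns. For fixed $\varepsilon$, the bound $\sqrt{N\ln N/n}$ of Tremba and Nazin (2013) thus improves to $1/\sqrt n$ and no further, and randomization is not needed. For the maximum-norm problem that they proposed, the optimal order is $1/n$.**

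## I. INTRODUCTION

We study the robust ranking problem of Juditsky and Polyak [9] on the unit simplex $S_N\subset\mathbb R^N$:

$$f^*=\min_{x\in S_N}f(x),\qquad f(x)=\|Ax-x\|_p+\varepsilon\|x\|_p. \tag{1}$$

Here $A$ is column-stochastic, $\varepsilon\ge0$ and $2\le p\le\infty$.

When $A$ is large and dense, even one matrix-vector multiplication is expensive. Tremba and Nazin [15] therefore proposed a randomized mirror descent algorithm (MDA) that reads one row and one column per step. For $p=2$ and fixed $\varepsilon$, their error bound after $n$ steps has order $\sqrt{N\ln N/n}$. They suspected that it is too pessimistic. They also suggested studying $p=\infty$, where they expected the factor $N$ to disappear. We ask what the best possible bounds are for this amount of reading.

To our knowledge, the best published bounds come from sampling methods for general matrix games. These are due to Grigoriadis and Khachiyan [8] for $p=\infty$ (see [7] for their use in PageRank), and to Clarkson, Hazan and Woodruff [5] for $p=2$. For fixed $\varepsilon$ they give the order $\sqrt{\ln N/n}$. Both are randomized, and for general games a deterministic method must read $\Omega(N^2)$ entries [8]. The lower bounds in [5], [8] concern general matrices and do not apply to (1). Methods that need few matrix-vector multiplications [10] read all of $A$. A related question, estimating the ordinary damped PageRank vector to $\ell_p$-distance $\delta$, takes $\Theta(\delta^{-2})$ adjacency-list queries for every $p\ge2$ [16]. For (1), the exponent turns out to improve with $p$.

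Put $s\doteq1-1/p$. We prove that, for $n\ge3$ and $N\ge C(1+\varepsilon)^{1/s}n$, the optimal errors after reading $nN$ entries are

$$\Delta_n^{\rm det}\asymp\min\Big\{1,\frac{1+\varepsilon}{n^{s}}\Big\},\qquad \Delta_n^{\rm ran}\asymp\frac{\min\{1+\varepsilon,\,p,\,\ln n\}}{n^{s}} \tag{2}$$

for deterministic and randomized algorithms, respectively. All constants are absolute. In this range, (2) has three consequences.

- The dimension does not enter the error, not even through $\ln N$.
- For bounded $\varepsilon$, randomization gains at most a constant factor.
- For large $\varepsilon$, randomization replaces the factor $1+\varepsilon$ by $\min\{p,\ln n\}$, and this factor cannot be removed.

Section II fixes the model. Section III gives the algorithms, and Section IV gives the lower bounds, the operation counts and the hard examples. Proofs and open questions follow.

## II. PRELIMINARIES

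We write $x^{(i)}$ for a coordinate, $A_{(j)}$ for a column, $e_j$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, and $B_d$ for the Euclidean unit ball in $\mathbb R^d$. For an index set $R$, the vector $v_R$ agrees with $v$ on $R$ and vanishes elsewhere. A minimizer of (1) is denoted $x^*$. The symbol $\asymp$ means equality up to absolute constant factors.

### A. Access model

An algorithm with budget $n$ knows $N,p,\varepsilon,n$. It adaptively reads at most $nN$ entries of $A$ and returns $\widehat x\in S_N$. In particular, it may read any $n$ rows and columns in total. Define

$$\Delta_n^{\rm det}\doteq\inf\ \sup_A\,\big(f(\widehat x)-f^*\big),\qquad \Delta_n^{\rm ran}\doteq\inf\ \sup_A\,\big(\mathbb Ef(\widehat x)-f^*\big).$$

The infima run over deterministic and randomized algorithms with budget $n$, respectively. The suprema run over all $N\times N$ column-stochastic matrices.

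### B. Elementary bounds

For any vector $v$, index set $D$ and point $x\in S_N$,

$$\|v\|_p\le\|v\|_1^{1/p}\|v\|_\infty^{s},\qquad \sum_{i\in D}|v^{(i)}|\le|D|^s\|v\|_p, \tag{3}$$

$$f(x)\ge\varepsilon\|x\|_p,\qquad f(x)\ge\min\{1,\varepsilon\}\,\|Ax\|_p. \tag{4}$$

The uniform vector minimizes $\|x\|_p$ on $S_N$, so its error is at most $2$.

### C. Ellipsoid potential

For an ellipsoid $E=c+LB_d$ with $L$ positive definite, and a convex set $Q$ with nonempty interior, put

$$\Phi(E)\doteq\sum_{i=1}^d(c^{(i)}-1)-\ln\det L,\qquad \Phi_*(Q)\doteq\inf_{E\subset Q}\Phi(E).$$

For a polyhedron $Q$ this is a convex program in $(c,L)$. If $E\subset\mathbb R^d_+$, then $\|Le_i\|_2\le c^{(i)}$, so $\det L\le\prod_ic^{(i)}$ by Hadamard's inequality. Hence $\Phi_*(\mathbb R^d_+)\ge0$.

## III. ROW AND COLUMN ALGORITHMS

All three algorithms use the fact that a column has unit mass, so $T$ columns can put substantial mass on only $O(T)$ rows. Local push methods for PageRank [1] rest on a similar count.

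### A. Deterministic method: Algorithm 1

This method is a variant of the method of inscribed ellipsoids [14], applied to a dual problem on an $\ell_1$-ball. Rates of order $1/T$ on that ball, up to logarithms, were recently obtained for Lipschitz minimization in [3], [12], [13]. Here we must avoid logarithms, and all dual iterates together may use only $O(T)$ coordinates, since each coordinate costs a row.

Put

$$M\doteq\frac13\begin{bmatrix}A-I\\ I\end{bmatrix},\qquad F(u',u'')\doteq3\|u'\|_p+3\varepsilon\|u''\|_p,\quad u',u''\in\mathbb R^N.$$

Then $f(x)=F(Mx)$ and $\|M_{(j)}\|_1\le1$. Reading a row or column of $M$ requires at most one row or column of $A$.

1) Fix $T\ge1$ and set $Q_0=\mathbb R_+^{3T}$. Write its points as $z=(z_+,z_-,\xi)$, with three blocks of length $T$. Initially no row of $M$ is active.

2) For $t=1,\dots,T$, let $R_t=\{i_1,\dots,i_r\}$ be the active rows, listed in order of activation, and do the following.

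   a) Find an ellipsoid $E_t\subset Q_{t-1}$ with $\Phi(E_t)\le\Phi_*(Q_{t-1})+0.01$. From its center form $y_t\in\mathbb R^{2N}$, with $y_t^{(i_a)}=z_+^{(a)}-z_-^{(a)}$ for $a\le r$ and zeros elsewhere.

   b) Using the active rows, find $j_t\in\operatorname{argmin}_j y_t^TM_{(j)}$, and read that column. Compute
   $$u_t\in\operatorname{argmin}\{F(u):\ u=u_{R_t},\ \|u\|_1\le1,\ y_t^Tu\ge y_t^TM_{(j_t)}\},$$
   and put $v_t=(M_{(j_t)}-u_t)/2$.

   c) Set $Q_t=Q_{t-1}\cap\{z:g_t^Tz\ge2\}$, where
   $$g_t^Tz\doteq\sum_{a\le r}v_t^{(i_a)}\big(z_+^{(a)}-z_-^{(a)}\big)+\xi^{(t)}.$$

   d) Activate and read every inactive row $i$ with $\sum_{\tau\le t}|v_\tau^{(i)}|\ge1$.

3) Find $\lambda\in S_T$ minimizing $\|\sum_t\lambda^{(t)}v_t\|_\infty$. Output $\widehat x=\sum_t\lambda^{(t)}e_{j_t}$.

*Theorem 1 (deterministic method):* Algorithm 1 reads at most $T$ rows and $T$ columns of $A$, and

$$f(\widehat x)-f^*\le6(1+\varepsilon)(90/T)^s.\qquad\square$$

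The proofs are collected in Section V.

### B. Randomized method: Algorithm 2

As in [15], a column is drawn from the current iterate. The row is then chosen by one step of the random surfer, and it is kept for all later steps. Retaining sampled constraints is in the spirit of Clarkson [4].

1) Fix $T\ge1$ and set $R_1=\emptyset$.

2) For $t=1,\dots,T$, compute
$$x_t\in\operatorname*{argmin}_{x\in S_N}\ \|(Ax-x)_{R_t}\|_p+\varepsilon\|x\|_p.$$
Draw $j_t$ from the distribution $x_t$ and read $A_{(j_t)}$. Draw $i_t$ from the distribution $A_{(j_t)}$. Read rows $i_t$ and $j_t$, and set $R_{t+1}=R_t\cup\{i_t,j_t\}$.

3) Output $\widehat x=\frac1T\sum_tx_t$.

*Theorem 2 (randomized method):* Algorithm 2 reads at most $2T$ rows and $T$ columns, and for every $\varepsilon\ge0$

$$\mathbb Ef(\widehat x)-f^*\le e\,\min\{p,\ln(3T)\}\,T^{-s}.\qquad\square$$

### C. Lazy MDA for the Euclidean norm: Algorithm 3

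For $p=2$ the auxiliary convex programs can be avoided. We use projected gradient steps [17] on the dual variable, and update $(A-I)^Ty$ only when a coordinate of $y$ has moved far enough. Let $\Pi$ be the Euclidean projection onto $B_N$.

1) Fix $T\ge1$ and $\eta=T^{-1/2}$. Set $y_1=w_1=\widetilde y=0$. Maintain the vector $b=(A-I)^T\widetilde y$.

2) For $t=1,\dots,T$, select a column by one of two rules.

   - *Deterministic version.* Take $j_t\in\operatorname{argmin}_j(b+\varepsilon w_t)^{(j)}$. Put $x_t=e_{j_t}$ and $w_{t+1}=\Pi(w_t+\eta x_t)$.
   - *Randomized version.* Take $x_t\in\operatorname{argmin}_{x\in S_N}(b^Tx+\varepsilon\|x\|_2)$, and draw $j_t$ from $x_t$.

   Put $\psi_t=A_{(j_t)}-e_{j_t}$ and $y_{t+1}=\Pi(y_t+\eta\psi_t)$. For every $i$ with $|y_{t+1}^{(i)}-\widetilde y^{(i)}|>\eta$, reset $\widetilde y^{(i)}=y_{t+1}^{(i)}$ and read row $i$ to update $b$.

3) Output $\widehat x=\frac1T\sum_tx_t$.

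*Theorem 3 (lazy MDA):* Let $p=2$. Algorithm 3 reads at most $4T$ rows and $T$ columns and uses $O(NT)$ elementary operations. The deterministic version has error at most $(6+\varepsilon)/\sqrt T$. The randomized version has expected error at most $7/\sqrt T$. $\square$

## IV. LOWER BOUNDS FOR THE ROBUST PAGERANK

### A. Exact order of the error

*Theorem 4 (lower bounds):* There are absolute constants $c,C>0$ such that the following holds for $2\le p\le\infty$, $n\ge3$ and $N\ge C(1+\varepsilon)^{1/s}n$.

(a) If $0\le\varepsilon\le1/48$, then $\Delta_n^{\rm ran}\ge c\,n^{-s}$.

(b) If $\varepsilon\ge1/48$, then $\Delta_n^{\rm ran}\ge c\,\min\{1+\varepsilon,p,\ln n\}\,n^{-s}$.

(c) If $\varepsilon\ge1$, then $\Delta_n^{\rm det}\ge c\,\min\{1,\varepsilon n^{-s}\}$. $\square$

*Theorem 5 (optimal error):* Both relations (2) hold for all $2\le p\le\infty$, $\varepsilon\ge0$, $n\ge3$ and $N\ge C(1+\varepsilon)^{1/s}n$. The upper bounds hold for every $N$ and are attained by reading at most $n$ rows and columns in total. $\square$

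### B. Calculation complexity

Let the target error $\delta$ be below a small absolute constant, and let $N$ be large enough in terms of $\varepsilon$ and $\delta$. For fixed $\varepsilon$, the bounds on the number of entries read compare as follows.

| Method | $p=2$ | $p=\infty$ |
|---|---|---|
| Randomized MDA [15] | $N^2\ln N/\delta^2$ | not treated |
| Randomized sampling [5], [8] | $N\ln N/\delta^2$ | $N\ln N/\delta^2$ |
| Algorithm 1, deterministic | $N/\delta^2$ | $N/\delta$ |
| Lower bound, all algorithms | $N/\delta^2$ | $N/\delta$ |

For $p=2$, Theorems 3 and 5 also settle the number of elementary operations, which is the cost measure of [15]. It is of order $N/\delta^2$ with randomization and $(1+\varepsilon)^2N/\delta^2$ without it.

For $p>2$ we claim optimality only for the number of entries read. Algorithm 1 uses $O(NT^2)$ operations, plus $2T$ convex programs of size polynomial in $T$ and one linear program with $O(T)$ variables. Algorithm 2 solves $T$ convex programs in $N$ variables.

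### C. Examples

Parts (a) and (b) of Theorem 4 use the following random matrices. Part (c) uses an adversary.

*Example 1 (hidden successors).* Let $J=\{1,\dots,m\}$ and let $w$ be the uniform distribution on $J$. Let $\pi:J\to\{m+1,\dots,N\}$ be a uniformly random injection. Put

$$A_{(j)}=\tfrac12w+\tfrac12e_{\pi(j)}\ \ (j\in J),\qquad A_{(j)}=w\ \ (j\notin J).$$

A nearly stationary vector must put weight on $\pi(J)$, and finding one element of this set costs about $N$ entries.

*Example 2 (hidden hubs).* Every column has the form $A_{(j)}=e_{\pi(j)}$. The first $m\ell$ columns form $m$ groups of size $\ell$, and all other columns equal $e_1$. The groups are generated independently.

- With probability $1-\alpha$ a group is *clean*. Its links $\pi(j)$ are independent and uniform on $\{1,\dots,N\}$.
- With probability $\alpha$ it has a uniformly random *hub* $h$. Each of its links, independently, equals $h$ with probability $1/2$ and is uniform otherwise.

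The penalty forces a good solution to use many groups. A group inspected with $KN$ reads may still hide a hub, with probability $2^{-O(K)}$. The $\ell_p$-norm sees the $p$-th root of this probability, so inspection remains necessary until $K$ is of order $\min\{p,\ln n\}$.

## V. PROOFS

We begin with a geometric lemma. It is a form of the inequality behind the method of inscribed ellipsoids [11], [14]. We include a proof because the position of the center matters here.

*Lemma 1:* Let $E_1,E_2$ be ellipsoids with centers $c_1,c_2$, and let $c_1\notin\operatorname{int}E_2$. Then the convex hull of $E_1\cup E_2$ contains an ellipsoid $E$ with center $(c_1+c_2)/2$ and $(\operatorname{vol}E)^2\ge\frac98\operatorname{vol}E_1\operatorname{vol}E_2$. Consequently,

$$2\Phi(E)\le\Phi(E_1)+\Phi(E_2)-\ln\tfrac98.\qquad\square$$

*Proof of Lemma 1:* The first claim is affine invariant. So take $E_1=B_d$ and $E_2=c+LB_d$, with $L$ positive definite and $\|L^{-1}c\|_2\ge1$. Let $\mu_i$ be the eigenvalues of $L$, and let $\mu$ be the least of them.

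If $\mu\le1/2$, take $E=c/2+\frac12(I+L)B_d$. It lies in the hull, and

$$\Big(\det\frac{I+L}2\Big)^2=\det L\,\prod_i\frac{(1+\mu_i)^2}{4\mu_i}\ge\frac98\det L.$$

If $\mu>1/2$, let $\rho$ be the support function of the hull shifted by $-c/2$. Then $\rho(a)+c^Ta/2\ge\|a\|_2$ and $\rho(a)-c^Ta/2\ge\|La\|_2$. Hence $\rho(a)\ge0$ and

$$\rho(a)^2\ge\|a\|_2\|La\|_2+(c^Ta)^2/4\ge a^T(L+cc^T/4)a.$$

So the hull contains $E=c/2+(L+cc^T/4)^{1/2}B_d$. Since $c^TL^{-1}c\ge\mu\|L^{-1}c\|_2^2\ge1/2$,

$$\det(L+cc^T/4)=(1+c^TL^{-1}c/4)\det L\ge\tfrac98\det L.$$

The last claim follows because $\Phi$ is affine in the center. ∎

*Proof of Theorem 1:* The vector $(Mx^*)_{R_t}$ is feasible in step 2b, and zeroing coordinates does not increase $F$. Therefore

$$F(u_t)\le f^*,\qquad\|v_t\|_1\le1,\qquad y_t^Tv_t\le0. \tag{5}$$

Since $\sum_t\|v_t\|_1\le T$, at most $T$ rows are activated, and the algorithm is well defined.

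We first bound $\Phi_*(Q_T)$ from below. Let $z_t$ be the center of $E_t$, and let $\theta$ be its coordinate $\xi^{(t)}$. In $Q_{t-1}$ this coordinate is constrained only to be nonnegative. Halving it maps $E_t$ to another ellipsoid in $Q_{t-1}$ and changes $\Phi$ by $\ln2-\theta/2$. This change is at least $-0.01$, so $\theta<2$. By (5), $g_t^Tz_t=y_t^Tv_t+\theta<2$, so $z_t\notin Q_t$.

Apply Lemma 1 to $E_t$ and any ellipsoid $E'\subset Q_t$. Both lie in $Q_{t-1}$, so

$$2\Phi_*(Q_{t-1})\le\Phi_*(Q_{t-1})+0.01+\Phi(E')-\ln\tfrac98.$$

Thus $\Phi_*(Q_t)\ge\Phi_*(Q_{t-1})+1/10$, and $\Phi_*(Q_T)\ge T/10$.

We next bound $\Phi_*(Q_T)$ from above. Put $\overline v=\sum_t\lambda^{(t)}v_t$ and $\gamma=\|\overline v\|_\infty$, and suppose that $\gamma>0$. By the minimax theorem there is $y$ with $\|y\|_1\le3/\gamma$ and $y^Tv_t\ge3$ for all $t$. Define $z\ge0$ by

$$z_\pm^{(a)}=\max\{\pm y^{(i_a)},0\},\qquad \xi^{(t)}=\sum_{i\notin R_t}|y^{(i)}v_t^{(i)}|,$$

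with $z_\pm^{(a)}=0$ for unused indices $a$. Then $g_t^Tz\ge y^Tv_t\ge3$. The activation rule gives $\sum_{t:\,i\notin R_t}|v_t^{(i)}|\le2$ for every $i$. Hence $\|z\|_1\le3\|y\|_1\le9/\gamma$.

We also have $g_t^T\mathbf 1=1$ and $\|g_t\|_2\le\sqrt3$. As $4-\sqrt3>2$, the unit ball centered at $z+\mathbf 1$ lies in $Q_T$. Its potential is $\|z\|_1$. So $T/10\le9/\gamma$, that is, $\gamma\le90/T$. This last bound is trivial if $\gamma=0$.

Finally, $M\widehat x=\sum_t\lambda^{(t)}u_t+2\overline v$, and $F$ is a seminorm. By (5) and (3),

$$f(\widehat x)\le f^*+6(1+\varepsilon)\|\overline v\|_p\le f^*+6(1+\varepsilon)\gamma^s.\qquad∎$$

*Proof of Theorem 2:* Put $a_t^{(i)}=|(Ax_t-x_t)^{(i)}|$ for $i\notin R_t$ and $a_t^{(i)}=0$ for $i\in R_t$. Let $W=\sum_ta_t$, so that $\|W\|_1\le2T$. Each problem in step 2 has value at most $f^*$. The triangle inequality therefore gives

$$f(\widehat x)\le f^*+\|W\|_p/T. \tag{6}$$

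Fix $i$, and let $\mathbb E_t$ be the expectation given the history before the draws of step $t$. If $i\notin R_t$, then $i$ is added at step $t$ with conditional probability at least

$$\max\{x_t^{(i)},(Ax_t)^{(i)}\}\ge a_t^{(i)}.$$

An index is added at most once. So the tails $H_t=\sum_{\tau\ge t}a_\tau^{(i)}$ satisfy $\mathbb E_tH_t\le1$.

We now use the classical argument for moments of increasing processes [6]. For real $q\ge1$, telescoping gives

$$H_t^q\le q\sum_{\tau\ge t}a_\tau^{(i)}H_\tau^{q-1}. \tag{7}$$

The number $a_\tau^{(i)}$ is determined before the draws of step $\tau$. Induction in (7) thus gives $\mathbb E_tH_t^k\le k!$ for integers $k\ge1$. Taking $k=\lfloor q\rfloor$ and using Jensen's inequality, we get $\mathbb E_tH_t^{q-1}\le q^{q-1}$. Then (7) with $t=1$ yields $\mathbb E(W^{(i)})^q\le q^q\,\mathbb EW^{(i)}$.

Summing over $i$, we obtain for every finite $q\in[1,p]$

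$$\mathbb E\|W\|_p\le\mathbb E\|W\|_q\le q(2T)^{1/q}.$$

For $q=\min\{p,\ln(3T)\}$ we have $(2T)^{1/q}\le eT^{1/p}$. Substitute this into (6). ∎

*Proof of Theorem 3:* We have $\|\psi_t\|_1\le2$ and $\|\psi_t\|_2^2\le2$. The gradient steps have total $\ell_1$-length at most $2\eta T$. A projection scales its argument toward zero, so its $\ell_1$-length equals the decrease of the $\ell_1$-norm. The projections therefore also have total length at most $2\eta T$. Every reset uses more than $\eta$ of the combined length, so there are at most $4T$ resets.

For $\varepsilon>0$, the randomized $x_t$ is proportional to $(\mu\mathbf 1-b)_+$, where $\mu$ solves $\|(\mu\mathbf 1-b)_+\|_2=\varepsilon$. Indeed, $b^Tx+\varepsilon\|x\|_2\ge\mu$ on $S_N$, with equality at this point. The equation for $\mu$ is piecewise quadratic. It is solved in $O(N)$ operations by repeatedly halving the set of breakpoints at its median, as in [2]. For $\varepsilon=0$ a vertex is optimal. The total cost is thus $O(NT)$.

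Expand $\|y_t+\eta\psi_t-y\|_2^2$, sum over $t$, and maximize over $y\in B_N$. This gives the usual bound

$$\Big\|\sum_t\psi_t\Big\|_2\le\sum_ty_t^T\psi_t+\frac1{2\eta}+\eta T=\sum_ty_t^T\psi_t+\frac32\sqrt T. \tag{8}$$

At the start of step $t$ we also have $|y_t^T(A-I)x-b^Tx|\le2\eta$ for all $x\in S_N$.

In the deterministic version, comparison of $x_t$ with $x^*$ gives $y_t^T\psi_t+\varepsilon w_t^Tx_t\le f^*+4\eta$. The argument for (8) also gives $\|\sum_tx_t\|_2\le\sum_tw_t^Tx_t+\sqrt T$. Since $\psi_t=(A-I)x_t$, the error is at most $(5.5+\varepsilon)/\sqrt T$.

In the randomized version $\mathbb E_t\psi_t=(A-I)x_t$, and the same comparison gives $\mathbb E_t\,y_t^T\psi_t+\varepsilon\|x_t\|_2\le f^*+4\eta$. Martingale differences are orthogonal, so $\mathbb E\|\sum_t(\psi_t-\mathbb E_t\psi_t)\|_2\le\sqrt{2T}$. By (8), the expected error is at most $(5.5+\sqrt2)/\sqrt T$. ∎

We turn to the lower bounds. For parts (a) and (b) it suffices, after fixing the random bits of the algorithm, to bound the mean error of a deterministic algorithm on a random matrix.

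In both examples, reading entry $(i,j)$ reveals at most whether $\pi(j)=i$. Call a column with a random link *resolved* once its link has been hit, or once $\lceil N/4\rceil$ of its entries have been read. In the second case we disclose the link for free. This happens for at most $4n$ columns. For an unresolved column $j$, let $Z_j$ be the set of rows tested, so $|Z_j|<N/4$.

The *transcript* consists of all answers and disclosures. It determines $\widehat x$. A given transcript occurs exactly when the resolved links have their recorded values and $\pi(j)\notin Z_j$ for all unresolved $j$. The *weight* of a set $D$ of columns is $\widehat x(D)\doteq\sum_{j\in D}\widehat x^{(j)}$.

*Proof of Theorem 4(a):* Take Example 1 with $m=12n$ and $N\ge16m$. The vector equal to $2/(3m)$ on $J$, to $1/(3m)$ on $\pi(J)$ and to zero elsewhere is stationary. By (3), $f^*\le\varepsilon m^{-s}\le m^{-s}/48$.

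Given the history and all other links, an unresolved link is uniform on at least $N-2m-N/4\ge N/2$ rows. So each read hits an unresolved link with probability at most $2/N$. The final set $U\subset J$ of unresolved columns therefore satisfies $\mathbb E|U|\ge m-2n-4n=m/2$. For the same reason, given the transcript, the mean of $\widehat x^{(\pi(j))}$ is at most $2/N\le1/(8m)$ for each $j\in U$.

Put $r=A\widehat x-\widehat x$. For $j\in J$,

$$r^{(j)}\ge\frac1{2m}-\widehat x^{(j)},\qquad r^{(\pi(j))}=\frac12\widehat x^{(j)}-\widehat x^{(\pi(j))}.$$

Using (3), we obtain

$$3m^s\,\mathbb E\|r\|_p\ge\mathbb E\sum_{j\in U}\big(r^{(j)}+2r^{(\pi(j))}\big)\ge\mathbb E\sum_{j\in U}\Big(\frac1{2m}-2\widehat x^{(\pi(j))}\Big)\ge\frac18.$$

Hence the mean error is at least $m^{-s}/24-m^{-s}/48=(12n)^{-s}/48$. ∎

*Proof of Theorem 4(b):* Put

$$K=\max\Big\{1,\ \tfrac15\min\{1+\varepsilon,p,\ln n\}\Big\}.$$

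Then $K\le p$, $K\le49\varepsilon$ and $K2^{5K}\le32n$. Fix the absolute constants

$$\beta=2000^{-2},\quad\alpha=\frac\beta{60},\quad\Gamma=\frac{4096}{\alpha\beta},\quad c_1=2^{-8}\sqrt{\frac{\alpha\beta}{32}},\quad\Lambda=\frac{9600}{c_1}.$$

Take Example 2 with $m=\lceil\Gamma n/K\rceil$ and $\ell=\lceil(\Lambda\varepsilon)^{1/s}\rceil$. For $C$ large enough we have $N\ge40m\ell$. Put $\sigma=\varepsilon(m\ell)^{-s}$. Since $\Lambda\varepsilon\le\ell^s\le2\Lambda\varepsilon$,

$$\frac{m^{-s}}{2\Lambda}\le\sigma\le\frac{m^{-s}}\Lambda,\qquad K\le\beta\ell. \tag{9}$$

*Step 1: the optimal value is small.* Call a column of a group *spoiled* if its group has a hub, or if it shares its link with another of the first $m\ell$ columns. This has probability at most $\alpha+m\ell/N\le1/20$. By Markov's inequality, with probability at least $0.9$ there are at least $m\ell/2$ unspoiled columns. The uniform distribution $x$ on them has $\|Ax\|_p=\|x\|_p\le2(m\ell)^{-s}$. As $2+\varepsilon\le97\varepsilon$,

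$$\mathbb P(f^*\le194\sigma)\ge0.9. \tag{10}$$

*Step 2: most groups are barely inspected.* Call a group *quiet* if three conditions hold:

- at most $KN$ entries of its columns were read;
- at most $K$ of its columns are resolved;
- given the transcript, it is clean with probability at least $1/2$.

At most $n/K$ groups violate the first condition. Given the history and the set of clean groups, a read hits an unresolved link of a clean group with probability at most $2/N$. So clean groups contain at most $6n$ resolved columns on average, and on average at most $\alpha m+6n/K$ groups violate the second condition. By Markov's inequality, on average at most $2\alpha m$ groups violate the third.

The mean number of non-quiet groups is thus at most $3\alpha m+7n/K\le\beta m/10$. With probability at least $0.9$, there are at most $\beta m$ of them. Fix such a transcript. In Steps 3–5 we show that

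$$\mathbb P\big(f(\widehat x)\ge200\sigma\mid\text{transcript}\big)\ge1/2. \tag{11}$$

*Step 3: the output must use many quiet groups.* If $\|\widehat x\|_p>200(m\ell)^{-s}$, then (11) follows from (4). If the columns outside the groups have weight above $1/10$, then (4) gives $f(\widehat x)\ge1/480\ge200\sigma$. So assume that neither case occurs.

By (3), any set of at most $\beta m\ell$ columns now has weight at most $200\sqrt\beta=1/10$. This applies to the union of the non-quiet groups. By (9), it also applies to the set of resolved columns in quiet groups.

Let $U_k$ be the set of unresolved columns of a quiet group $k$. We have shown that $\sum_k\widehat x(U_k)\ge7/10$. Call a quiet group *loaded* if $\widehat x(U_k)\ge1/(2m)$. The loaded groups carry weight at least $7/10-1/2>1/10$, so there are more than $\beta m$ of them.

*Step 4: each loaded group may hide a hub.* For a loaded group $k$, let $\mathcal A_k$ be the event that some of its columns, of total weight at least $1/(8m)$, share a link. Let $\mathcal T_k$ be the event that its links agree with the transcript. The groups are independent, and the transcript is an intersection of such events, one for each group. So the groups remain independent given the transcript, and group $k$ is conditioned only on $\mathcal T_k$. We claim that

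$$\mathbb P(\mathcal A_k\mid\mathcal T_k)\ge\rho\doteq\alpha2^{-5K}/16. \tag{12}$$

Put $P_0=\mathbb P(\mathcal T_k\mid\text{clean})$. The third condition of quietness gives $\mathbb P(\mathcal T_k)\le2P_0$.

For a row $h$, let $D_h=\{j\in U_k:h\in Z_j\}$. Compare a group with hub $h$ to a clean group, column by column. The probability of agreeing with the transcript falls by a factor of at most $2$ for resolved columns and for columns in $D_h$. For the other columns it does not fall. Thus

$$\mathbb P(\mathcal T_k\mid\text{hub }h)\ge2^{-K-|D_h|}P_0.$$

The average of $|D_h|$ over $h$ is at most $K$. The average of $\widehat x(D_h)$ is at most $\widehat x(U_k)/4$, because $|Z_j|<N/4$. By Markov's inequality, at least a quarter of all rows $h$ satisfy both $|D_h|\le4K$ and $\widehat x(D_h)\le\widehat x(U_k)/2$.

Condition on such a hub $h$ and on $\mathcal T_k$. The columns of $U_k\setminus D_h$ have weight at least $1/(4m)$. They link to $h$ independently, each with probability at least $1/2$. By comparison with fair coins and symmetry, at least half of their weight links to $h$ with probability at least $1/2$. Therefore

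$$\mathbb P(\mathcal A_k\cap\mathcal T_k)\ge\alpha\cdot\tfrac14\cdot2^{-5K}P_0\cdot\tfrac12,$$

which proves (12).

*Step 5: the hidden hubs make $f(\widehat x)$ large.* Let $X$ count the loaded groups for which $\mathcal A_k$ occurs. Given the transcript, $X$ is a sum of independent indicators with mean at least

$$\rho\beta m\ge\frac{\alpha\beta\Gamma n}{16K2^{5K}}\ge8.$$

By Chebyshev's inequality, $X\ge\rho\beta m/2$ with probability at least $1/2$. All contributions to $A\widehat x$ are nonnegative, so coinciding hubs can only increase its norm. Using $p\ge2$ and $K\le p$, we get on this event

$$\|A\widehat x\|_p\ge\frac1{8m}\Big(\frac{\rho\beta m}2\Big)^{1/p}=\frac{m^{-s}}8\Big(\frac{\alpha\beta}{32}\Big)^{1/p}2^{-5K/p}\ge c_1m^{-s}.$$

This includes $p=\infty$, since $X\ge1$. By (4) and (9), $f(\widehat x)\ge c_1m^{-s}/48\ge200\sigma$. This proves (11).

Now combine (10), (11) and Step 2. The error is at least $6\sigma$ with probability at least $0.45-0.1>1/3$, and it is always nonnegative. Since $m\le2\Gamma n/K$ and $K^{1/p}\le2$, its mean is at least

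$$2\sigma\ge\frac{m^{-s}}\Lambda\ge\frac{K\,n^{-s}}{4\Gamma\Lambda}.\qquad∎$$

*Proof of Theorem 4(c):* An adversary answers $0$ to every read in an unresolved column. After $\lceil N/4\rceil$ entries of a column have been read, it fixes that column as $e_i$ for an untested row $i$. Let $D$ be the set of columns so fixed; then $|D|\le4n$.

When the algorithm returns $\widehat x$, let $V$ consist of the $\lceil N/4\rceil$ unresolved columns of least weight. Let $U$ be the set of the other unresolved columns. For $N\ge16n$ we have $|U|\ge|V|$, so $\widehat x(U)\ge\widehat x(V)$. By averaging, there is a row $h$ for which the columns $j\in U$ with $h\notin Z_j$ have weight at least $\frac34\widehat x(U)$.

Set these columns equal to $e_h$. Make every other unresolved column uniform on its untested rows. The resulting matrix is column-stochastic and agrees with all answers.

If $\widehat x(D)\ge1/2$, then $f(\widehat x)\ge\frac\varepsilon2(4n)^{-s}$ by (3) and (4). Otherwise $\widehat x(U)\ge1/4$, and $f(\widehat x)\ge\|A\widehat x\|_p\ge3/16$. In both cases

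$$f(\widehat x)\ge\tfrac18\min\{1,\varepsilon n^{-s}\}.$$

For the uniform distribution $x$ on $V$, all coordinates of $x$ and $Ax$ are at most $4/N$. If $N\ge10^4\varepsilon^{1/s}n$, then (3) gives

$$f^*\le3\varepsilon(4/N)^s\le\tfrac1{16}n^{-s}\le\tfrac1{16}\min\{1,\varepsilon n^{-s}\}.$$

Subtracting the two bounds proves the claim. ∎

*Proof of Theorem 5:* For the deterministic upper bound, use either the uniform vector or Algorithm 1 with $T=\lfloor n/2\rfloor$, whichever has the smaller guarantee. For the randomized upper bound, choose in the same way between Algorithm 1 and Algorithm 2 with $T=\lfloor n/3\rfloor$.

Parts (a) and (b) of Theorem 4 give the randomized lower bound. Since $\Delta_n^{\rm det}\ge\Delta_n^{\rm ran}$, they also give the deterministic lower bound for $\varepsilon\le1$. Part (c) gives it for $\varepsilon\ge1$. ∎

## VI. CONCLUSIONS AND FUTURE WORKS

### A. Conclusions

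For $2\le p\le\infty$ and $N\ge C(1+\varepsilon)^{1/s}n$, formula (2) gives the optimal accuracy of robust PageRank from $nN$ entries, up to absolute constants. Whole rows and columns are as useful as individually chosen entries. In the Euclidean case, randomization reduces the error by a factor of order $\min\{1+\varepsilon,\sqrt n\}$. In the maximum norm, it gains only a constant factor until $\varepsilon$ exceeds the order of $\ln n$.

### B. Future Works

The constants in Theorem 4(b) are very large, and we made no attempt to reduce them. It would be useful to know the error at realistic sizes.

For $N<C(1+\varepsilon)^{1/s}n$ only the upper bounds are asserted. This range includes the heuristic choice $\varepsilon\asymp\sqrt N$ discussed in [9] for $p=2$, where the curvature of the penalty may allow faster rates.

Finally, for $p=\infty$ and fixed $\varepsilon$, reading $O(N/\delta)$ entries suffices. We do not know whether $O(N/\delta)$ elementary operations suffice as well.
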